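# SHARP CONTROL CONDITIONS FOR A MANN-TYPE ITERATIVE ALGORITHM FOR NON-SELF STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann-type viscosity algorithm of Cho, Kang, Qin and Shang for finitely many non-self strict pseudo-contractions with a common fixed point in a Hilbert space. Let $\beta_n$ and $\gamma_n$ be its outer and inner averaging parameters, and put $\tau_n=(1-\beta_n)(1-\gamma_n)$. Suppose that the viscosity weights tend to zero and have divergent sum, that $\limsup\beta_n<1$, and that $\liminf\tau_n>0$. We prove strong convergence when the hypotheses $\gamma_n\ge k$ and $\sum|\gamma_{n+1}-\gamma_n|<\infty$ are replaced by $\limsup\tau_n<1-k$ and $\limsup(\gamma_{n+1}-\gamma_n)/\tau_n\le1$. Neither of the constants $1-k$ and $1$ can be increased. For constant $\beta_n,\gamma_n$, slowly varying viscosity weights and the original class of viscosity operators, we also prove convergence on the boundary $\tau_n=1-k$.

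2020 *Mathematics Subject Classification*: 47H09, 47H10, 47J25.

*Key words and phrases*: Strict pseudo-contraction, Non-self mapping, Viscosity approximation, Gap function.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. Given $k\in[0,1)$, a mapping $T:K\to H$ is a *$k$-strict pseudo-contraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in K.$$
Equivalently, $kI+(1-k)T$ is nonexpansive. We write $F(T)$ for the fixed point set.

We fix $k_i$-strict pseudo-contractions $T_i:K\to H$, $1\le i\le N$, with $\Omega=\bigcap_iF(T_i)\neq\emptyset$, and weights $\eta_i>0$ with sum $1$. From now on, $T$ and $k$ are defined by
$$T=\sum_{i=1}^N\eta_iT_i,\qquad\frac1{1-k}=\sum_{i=1}^N\frac{\eta_i}{1-k_i}.$$
In particular, $k\le\max_ik_i$. Let $A,f:K\to H$ be Lipschitz mappings and let $\gamma>0$. We assume that $D=A-\gamma f$ is strongly monotone: for some $\mu>0$,
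$$\langle Dx-Dy,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in K.$$
Then exactly one $q\in\Omega$ satisfies
$$\langle\gamma f(q)-Aq,p-q\rangle\le0,\quad\forall p\in\Omega.\tag{1.1}$$

For $\alpha_n,\beta_n\in[0,1)$ and real $\gamma_n<1$, consider the algorithm
$$\begin{cases}x_1\in K,\\ y_n=P_K(\gamma_nx_n+(1-\gamma_n)Tx_n),\\ x_{n+1}=P_K\big[\alpha_n\gamma f(x_n)+\beta_nx_n+(1-\beta_n)y_n-\alpha_nAy_n\big],\quad n\ge1.\end{cases}\tag{1.2}$$
It combines the viscosity method of Marino and Xu [10] with Zhou's projected iteration for non-self mappings [18]. Cho, Kang, Qin and Shang introduced it without the outer projection, which has no effect when their iterates stay in $K$. Their main result is the following.

**Theorem CKQS** ([4, Theorem 2.4]). *Suppose that $K\pm K\subset K$, that $f:K\to K$ is an $\alpha$-contraction, and that $A$ is a bounded self-adjoint linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, where $\gamma\alpha<\bar\gamma$. Let the parameters lie in $(0,1)$ and satisfy*

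(i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $\max_ik_i\le\gamma_n\le\lambda<1$;

(iv) $\sum|\gamma_{n+1}-\gamma_n|<\infty$.

*Then $x_n\to q$ strongly.*

The case of a general $K$, with $A=I$ and $\gamma=1$, is [4, Theorem 2.2]. Jung [7] treated a related scheme with a Lipschitz, strongly monotone operator in place of $A$.

Conditions (ii) and (iii) make the mappings
$$U_n=\beta_nI+(1-\beta_n)P_K(\gamma_nI+(1-\gamma_n)T)$$
uniformly averaged. For such mappings, the techniques of Maingé [9] and Saejung [12] avoid variation conditions like (iv). Moreover, $U_n$ is a relaxed forward–backward mapping, and the work of Latafat and Patrinos [8] and Giselsson [6] (see also [1, 2]) gives the larger range
$$1-\gamma_n<(1+\beta_n)(1-k),\tag{1.3}$$
in which $U_n$ is still averaged. This is the widest published range that we know for general $T$. When $I-T$ is the gradient of a convex function and $\alpha_n=0$, Salzo [13] obtained weak convergence with the upper bound placed on the product
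$$\tau_n=(1-\beta_n)(1-\gamma_n).$$
His proof uses the decrease of the objective function, which is not available for a general strict pseudo-contraction.

In this paper we use the following conditions:

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $\limsup\beta_n<1$ and $0<\liminf\tau_n\le\limsup\tau_n<1-k$;

(C3) $\displaystyle\limsup_{n\to\infty}\frac{\min\{\gamma_{n+1},k\}-\gamma_n}{\tau_n}\le1$;

(C3′) $\limsup(1-\gamma_n)<(1+1/\sqrt2)(1-k)$.

Our main result, Theorem 2.2, gives strong convergence under (C1), (C2) and either (C3) or (C3′). Thus $\gamma_n$ may lie far below the range (1.3) and may keep jumping by a fixed amount. Theorem 2.4 shows that the constants $1-k$ in (C2) and $1$ in (C3) are optimal. Theorem 2.3 covers the boundary $\tau_n=1-k$ for constant $\beta_n,\gamma_n$, slowly varying $\alpha_n$, and self-adjoint, strongly positive $A$ whose coefficient exceeds the Lipschitz constant of $\gamma f$.

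Under (C2), the mapping $U_n$ can increase the distance to $\Omega$. We compensate for this with Fukushima's regularized gap function [5]. Gap functions, alone or added to a squared distance, are known Lyapunov functions for continuous-time projection dynamics [11, 16]. What we need are estimates for a discrete step during which the parameter of the gap function also changes.

We shall use the following lemmas. The first two are standard.

**Lemma 1.1** (cf. [2, Proposition 2.4], [3, Chapter 4]). *Put $B=(1-k)(I-T)$. Then $I-B$ is nonexpansive, that is,*
$$\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle,\quad\forall x,y\in K.\tag{1.4}$$
*In particular, $B$ is $2$-Lipschitz. Its zero set is $\Omega$, which is closed and convex. If $z_j\in K$, $z_j\rightharpoonup z$ and $Bz_j\to0$, then $z\in\Omega$.*

Indeed, $I-B$ is the convex combination of the nonexpansive mappings $k_iI+(1-k_i)T_i$ with weights $\eta_i(1-k)/(1-k_i)$, and these mappings have a common fixed point.

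**Lemma 1.2** (Opial; see [3]). *If $\|z_n-p\|$ converges for every $p\in\Omega$ and every weak sequential cluster point of $\{z_n\}$ lies in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 1.3.** *Assume* (C1). *Let $c,\varepsilon>0$ and $0\le\chi_n\le o(\alpha_n)+\omega_n$, where $\omega_n\ge0$ is summable. If $Z_n\ge0$ and, for large $n$,*
$$Z_{n+1}\le(1-c\alpha_n)Z_n+\varepsilon\alpha_n+\chi_n(1+Z_n),$$
*then $\limsup Z_n\le\varepsilon/c$.*

*Proof.* For large $n$ we have $1+Z_{n+1}\le(1+\omega_n)\max\{1+Z_n,\,2(c+\varepsilon)/c\}$, so $\{Z_n\}$ is bounded. Hence $a_n=(Z_n-\varepsilon/c)^+$ satisfies $a_{n+1}\le(1-c\alpha_n)a_n+o(\alpha_n)+O(\omega_n)$. By Xu's lemma [17], a nonnegative sequence satisfying such a recursion tends to $0$. ∎

**Lemma 1.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$2\langle Dq,q-x\rangle\le\varepsilon(1+\|x-q\|^2)+C_\varepsilon\|Bx\|^2,\quad\forall x\in K.$$

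*Proof.* Otherwise, for each integer $j$, some $z_j\in K$ violates the inequality with $C_\varepsilon=j$. Then $\{z_j\}$ is bounded and $Bz_j\to0$. A weak cluster point $z$ lies in $\Omega$ and satisfies $2\langle Dq,q-z\rangle\ge\varepsilon$, contrary to (1.1). ∎

## 2. Main Results

We begin with the analysis of a single step. For $x\in K$ and $s>0$, put
$$Y(x,s)=P_K(x-sBx),\qquad g(x,s)=\frac{x-Y(x,s)}s,\qquad\xi(x,s)=g(x,s)-Bx,$$
$$h(x,s)=-\langle\xi(x,s),g(x,s)\rangle,\qquad G(x,s)=\|g(x,s)\|^2+2h(x,s).$$
Up to a positive factor, $G(\cdot,s)$ is Fukushima's gap function. The characterization of $P_K$ reads
$$\langle\xi(x,s),Y(x,s)-z\rangle\ge0,\quad\forall z\in K.\tag{2.1}$$
The choice $z=x$ gives $h\ge0$. Since $\|Bx\|^2=\|g\|^2+\|\xi\|^2+2h$, we obtain
$$\|g\|^2+\|\xi\|^2\le\|Bx\|^2\le2(\|g\|^2+\|\xi\|^2),\qquad0\le2h\le G\le\|Bx\|^2.\tag{2.2}$$

For $s,s'\ge1$, the nonexpansivity of $P_K$ gives
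$$\|g(x',s')-g(x,s)\|\le4\|x'-x\|+2|s'-s|\,\|Bx\|.$$
As $G$ and $h$ are quadratic forms in $(g,\xi)$, it follows that
$$\begin{aligned}&|G(x',s')-G(x,s)|+|h(x',s')-h(x,s)|\\&\qquad\le C(\|Bx\|+\|Bx'\|)\big(\|x'-x\|+|s'-s|\,\|Bx\|\big),\qquad s,s'\ge1.\end{aligned}\tag{2.3}$$
Here and below, $C$ denotes a constant independent of $n$, whose value may change from line to line.

**Lemma 2.1.** *Let $x\in K$, $p\in\Omega$, $s,\sigma>0$ and $0\le t\le\min\{1,s\}$. Write $g,\xi,h$ for the values at $(x,s)$ and $\bar g,\bar\xi,\bar h$ for the values at $(x,1)$. Put $w=x-tg\in K$, $e=Bw-Bx$ and $d=\|\bar g\|-\|g\|$. Then*
$$\|w-p\|^2\le\|x-p\|^2+2t(s-1)h-t(1-t)\|g\|^2-t\|\xi\|^2,\tag{2.4}$$
$$G(w,\sigma)\le G(x,s)-\frac{2(\sigma-s+t)}\sigma h-\|\xi(w,\sigma)-\xi\|^2-(1-t)\|e\|^2,\tag{2.5}$$
$$G(w,1)\le G(x,1)+t\big[2(s-1-t)h-2(1-t/s)\bar h-(2-t)d^2\big].\tag{2.6}$$
*If $s\ge1$, then also*
$$|d|\le\|\xi\|,\qquad h-\bar h\le d\|g\|.\tag{2.7}$$

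*Proof.* By (1.4), $2\langle Bx,x-p\rangle\ge\|g\|^2+\|\xi\|^2+2h$. By (2.1), $\langle\xi,x-p\rangle\ge-sh$. Expanding $\|x-p-tg\|^2$ with $g=Bx+\xi$ gives (2.4).

For any $\zeta\in H$, squaring $Bw+\zeta=g(w,\sigma)-(\xi(w,\sigma)-\zeta)$ gives the identity
$$G(w,\sigma)+\|\xi(w,\sigma)-\zeta\|^2=\|Bw+\zeta\|^2+\frac2\sigma\langle\zeta,Y(w,\sigma)-w\rangle.\tag{2.8}$$
By (1.4), $\|e\|^2\le-2t\langle e,g\rangle$. Hence
$$\|g+e\|^2\le\|g\|^2-(1-t)\|e\|^2,\qquad\|tg+e\|\le t\|g\|.$$
By (2.1),
$$\langle\xi,Y(w,\sigma)-w\rangle\le\langle\xi,Y(x,s)-w\rangle=(s-t)h.$$
Taking $\zeta=\xi$ in (2.8), so that $Bw+\zeta=g+e$, we obtain (2.5).

Next take $\sigma=1$ and $\zeta=t\xi+(1-t)\bar\xi$, and put $h^*=-\langle\bar\xi,g\rangle$. Since $Bw+\zeta=(1-t)\bar g+(tg+e)$,
$$\|Bw+\zeta\|^2\le\big((1-t)\|\bar g\|+t\|g\|\big)^2=\|\bar g\|^2+t(\|g\|^2-\|\bar g\|^2)-t(1-t)d^2.$$
From $g-\bar g=\xi-\bar\xi$ we get
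$$\|g\|^2-\|\bar g\|^2=2(h^*-h)-\|g-\bar g\|^2\le2(h^*-h)-d^2.$$
Applying (2.1) to both $\xi$ and $\bar\xi$ gives
$$\langle\zeta,Y(w,1)-w\rangle\le t(s-t)h+(1-t)(\bar h-th^*).$$
Inserting these three estimates in (2.8), we find
$$G(w,1)\le G(x,1)+t\big[2(s-1-t)h+2th^*-2\bar h-(2-t)d^2\big].$$
Finally, $\bar h-sh^*=\langle\bar\xi,Y(x,1)-Y(x,s)\rangle\ge0$. This proves (2.6).

If $s\ge1$, then $h^*\le\bar h/s\le\bar h$, which means $\langle\bar\xi,\xi-\bar\xi\rangle\ge0$. Thus $\|\xi\|\ge\|\xi-\bar\xi\|\ge|d|$. Also $h-\bar h\le h-h^*=\langle\bar g-g,g\rangle\le d\|g\|$. ∎

For a sequence generated by (1.2), put
$$s_n=\frac{1-\gamma_n}{1-k},\qquad t_n=\frac{\tau_n}{1-k},\qquad w_n=U_nx_n,\qquad\rho_n=\|Bx_n\|.$$
Then $t_n\le s_n$, $y_n=Y(x_n,s_n)$ and $w_n=x_n-t_ng(x_n,s_n)$.

We call $\{\Psi_n\}$ a *correcting sequence* if $\Psi_n=a_nG(\cdot,\sigma_n)+b_nh(\cdot,\sigma_n)$, where $\sigma_n\ge1$ and $\{a_n\},\{b_n\}$ are bounded and nonnegative. By (2.2), such a sequence satisfies $0\le\Psi_n(x)\le C\|Bx\|^2$.

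**Lemma 2.2.** *Assume* (C2) *and either* (C3) *or* (C3′). *Then there are a correcting sequence $\{\Psi_n\}$ and $c_0>0$ such that, for all large $n$ and all $p\in\Omega$,*
$$\|w_n-p\|^2+\Psi_{n+1}(w_n)\le\|x_n-p\|^2+\Psi_n(x_n)-c_0\rho_n^2.\tag{2.9}$$

*Proof.* By (C2), there are $L\ge1$ and $\delta\in(0,1)$ such that $s_n\le L$ for all $n$ and $\delta\le t_n\le1-\delta$ for large $n$. Fix a large $n$, omit it from $x_n,w_n,s_n,t_n,\rho_n$, and use the notation of Lemma 2.1. We have $\|Bw\|\le3\rho$. By (2.2) and (2.4),
$$\|w-p\|^2\le\|x-p\|^2+2t(s-1)h-\tfrac12\delta^2\rho^2.\tag{2.10}$$

*Suppose first that* (C3) *holds.* Put $M=144L^4/\delta^3$ and
$$\Phi(z,\sigma)=MG(z,\sigma)+2L(\sigma-1)h(z,\sigma),\qquad\sigma_n=\max\{s_n,1\},\qquad\Psi_n=\Phi(\cdot,\sigma_n).$$
Note that $M\ge L^2$ and that
$$12L^2\rho E-M\delta E^2\le\tfrac14\delta^2\rho^2,\quad\forall E\in\mathbb R.\tag{2.11}$$

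Let $\sigma=\max\{\sigma_{n+1},s_n-t_n\}\in[1,L]$. Since
$$(1-k)(s_n-t_n-\sigma_{n+1})=\min\{\gamma_{n+1},k\}-\gamma_n-\tau_n,$$
condition (C3) gives $\sigma-\sigma_{n+1}\to0$. By (2.3), $\Psi_{n+1}(w)\le\Phi(w,\sigma)+o(1)\rho^2$. It therefore suffices to show that
$$\|w-p\|^2+\Phi(w,\sigma)\le\|x-p\|^2+\Phi(x,\sigma_n)-\tfrac14\delta^2\rho^2.\tag{2.12}$$

Let $s\ge1$. Put $j=\sigma-s+t\ge0$ and $E=(\|\xi(w,\sigma)-\xi\|^2+\|e\|^2)^{1/2}$. Since $g(w,\sigma)-g=e+\xi(w,\sigma)-\xi$,
$$|h(w,\sigma)-h|\le\|Bw\|\,\|\xi(w,\sigma)-\xi\|+\rho\,\|g(w,\sigma)-g\|\le6\rho E.$$
Using (2.5), $\sigma-s=j-t$ and (2.11), we obtain
$$\begin{aligned}\Phi(w,\sigma)-\Phi(x,s)&\le-\frac{2M}Ljh-M\delta E^2+12L^2\rho E+2L(j-t)h\\&\le-2Lth+\tfrac14\delta^2\rho^2.\end{aligned}$$
Adding (2.10) gives (2.12).

Let $s<1$. Then $G(w,1)\le G(x,1)$ by (2.6). Put $E=\|\xi(w,\sigma)-\xi(w,1)\|$, and apply (2.5) with $(x,s,t)$ replaced by $(w,1,0)$:
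$$G(w,\sigma)\le G(w,1)-\frac{2(\sigma-1)}Lh(w,1)-E^2.$$
Also $|h(w,\sigma)-h(w,1)|\le2\|Bw\|E\le6\rho E$. Therefore
$$\Phi(w,\sigma)\le MG(x,1)-ME^2+12L^2\rho E\le\Phi(x,1)+\tfrac14\delta^2\rho^2.$$
Again (2.10) gives (2.12).

*Suppose now that* (C3′) *holds.* Choose $0<c<1+\sqrt2$ with $s_n-1\le c/(1+c)$ for large $n$, and put $\Psi_n=cG(\cdot,1)$. If $s<1$, then (2.9) follows from (2.6) and (2.10).

If $s\ge1$, add (2.4) and $c$ times (2.6). Use $(1+c)(s-1)\le c$, $1-t/s\ge1-t$ and $2-t\ge2(1-t)$, and then (2.7). The increment of $\|\cdot-p\|^2+cG(\cdot,1)$ from $x$ to $w$ is then at most
$$t(1-t)\big[2cd\|g\|-2cd^2-\|g\|^2-\|\xi\|^2\big].$$
Since $c^2<2c+1$, there is $\vartheta\in(0,1)$ with $c^2\le(1-\vartheta)(2c+1-\vartheta)$. As $d^2\le\|\xi\|^2$, the bracket is at most $-\vartheta(\|g\|^2+\|\xi\|^2)\le-\vartheta\rho^2/2$. This proves (2.9). ∎

Without the viscosity term, Lemma 2.2 gives weak convergence at once.

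**Theorem 2.1.** *Let $\alpha_n=0$ for all $n$. Assume* (C2) *and either* (C3) *or* (C3′). *Then the sequence* (1.2) *converges weakly to a common fixed point of $T_1,\dots,T_N$.*

*Proof.* Here $x_{n+1}=w_n$. By (2.9), $\sum\rho_n^2<\infty$ and $\|x_n-p\|^2+\Psi_n(x_n)$ converges for every $p\in\Omega$. Since $\Psi_n(x_n)\to0$, Lemmas 1.1 and 1.2 apply. ∎

For strong convergence we must estimate the effect of the viscosity term. Put
$$r_n=\|x_n-q\|,\qquad R_n=1+r_n,\qquad v_n=\gamma f(x_n)-Ay_n,\qquad u_n=x_{n+1}-w_n.$$
Then $x_{n+1}=P_K(w_n+\alpha_nv_n)$ and $\rho_n\le2r_n$. If $\{s_n\}$ is bounded, then
$$\|x_n-w_n\|\le\|x_n-y_n\|\le C\rho_n,\qquad\|v_n\|\le CR_n,\qquad\|u_n\|\le C\alpha_nR_n.\tag{2.13}$$

**Lemma 2.3.** *Let $\alpha_n\to0$, let $\{s_n\}$ be bounded, and let $\{\Psi_n\}$ be a correcting sequence. For every $\varepsilon>0$ there is $C_\varepsilon>0$ such that, for large $n$,*
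$$r_{n+1}^2+\Psi_{n+1}(x_{n+1})\le\|w_n-q\|^2+\Psi_{n+1}(w_n)+\alpha_n(\varepsilon-\mu r_n^2+C_\varepsilon\rho_n^2).$$

*Proof.* We have
$$r_{n+1}^2\le\|w_n-q\|^2+2\alpha_n\langle v_n,w_n-q\rangle+C\alpha_n^2R_n^2.$$
Since $v_n=-Dx_n+(Ax_n-Ay_n)$, strong monotonicity and (2.13) give
$$\langle v_n,w_n-q\rangle\le-\mu r_n^2+\langle Dq,q-x_n\rangle+C\rho_nR_n.$$
By (2.3) and (2.13),
$$\Psi_{n+1}(x_{n+1})-\Psi_{n+1}(w_n)\le C(\rho_n+\alpha_nR_n)\alpha_nR_n.$$
The total increment is therefore at most
$$\alpha_n\big[-2\mu r_n^2+2\langle Dq,q-x_n\rangle+C\rho_nR_n+C\alpha_nR_n^2\big].$$
Let $\varepsilon'=\min\{\varepsilon,\mu\}/3$. For large $n$, each of the last three terms in the bracket is at most $\varepsilon'(1+r_n^2)$ plus a constant multiple of $\rho_n^2$. This follows, respectively, from Lemma 1.4, Young's inequality and $\alpha_n\to0$. ∎

We can now prove the main theorem.

**Theorem 2.2.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T_i:K\to H$, $1\le i\le N$, be $k_i$-strict pseudo-contractions with a common fixed point. Let $A,f:K\to H$ be Lipschitz, with $A-\gamma f$ strongly monotone. Assume* (C1), (C2) *and either* (C3) *or* (C3′). *Then the sequence* (1.2) *converges strongly to the solution $q$ of* (1.1).

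*Proof.* Take $\Psi_n$ from Lemma 2.2 and put $V_n=r_n^2+\Psi_n(x_n)$. Since $\rho_n\le2r_n$, there is $c>0$ with $cV_n\le\mu r_n^2$. Fix $\varepsilon>0$. For large $n$, Lemmas 2.2 and 2.3 give
$$V_{n+1}\le V_n-(c_0-C_\varepsilon\alpha_n)\rho_n^2-\mu\alpha_nr_n^2+\varepsilon\alpha_n\le(1-c\alpha_n)V_n+\varepsilon\alpha_n.$$
By Lemma 1.3, $\limsup V_n\le\varepsilon/c$. Since $c$ does not depend on $\varepsilon$, we conclude that $r_n\to0$. ∎

**Remark 2.1.** Conditions (ii) and (iii) alone imply (C2) and (C3). Thus Theorem 2.2 contains Theorem CKQS, without (iv), $\liminf\beta_n>0$ or $K\pm K\subset K$. Under (C2), condition (C3) also holds if $\gamma_{n+1}-\gamma_n\to0$, or if
$$1-\gamma_{n+1}\ge\beta_n(1-\gamma_n)\quad\text{for all large }n.$$
For example, let $k=0.9$ and $\beta_n=0.9$. Condition (iii) requires $\gamma_n\ge0.9$, and (1.3) requires $\gamma_n>0.81$. Theorem 2.2 allows every constant $\gamma_n\in(0,1)$. It also allows $\gamma_n$ to alternate between $0.1$ and $0.19$.

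On the boundary $\tau_n=1-k$, the term $-c_0\rho_n^2$ in (2.9) is lost. We replace it by an estimate for successive differences, under the conditions on $\alpha_n$ used by Wittmann [15] and Xu [17].

**Theorem 2.3.** *Let $K$ and $T_i$ be as in Theorem 2.2. Let $A$ be a bounded self-adjoint linear operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma f$ be $\ell$-Lipschitz with $\ell<\bar\gamma$. Suppose that $\beta_n$ and $\gamma_n$ are constant and $\tau_n=1-k$. Assume* (C1) *and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}-\alpha_n=o(\alpha_n)$. Then the sequence* (1.2) *converges strongly to $q$.*

*Proof.* Here $t_n=1$ and $s_n=s\ge1$, and we may take $\mu=\bar\gamma-\ell$. Write $g_n,\xi_n,h_n$ for the values at $(x_n,s)$, and put
$$\Delta_n=x_{n+1}-x_n,\qquad W_n=w_{n+1}-w_n,\qquad\chi_n=\alpha_n^2+|\alpha_{n+1}-\alpha_n|.$$
By (2.13), $R_{n+1}\le CR_n$, and the vectors $\Delta_n,\Delta_{n+1},W_n,v_n,v_{n+1}$ are all $O(R_n)$.

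We have $(I-B)x_n=w_n+\xi_n$ and $W_n=u_n-g_{n+1}$. Since $I-B$ is nonexpansive,
$$\|\Delta_n\|^2\ge\|W_n+\xi_{n+1}-\xi_n\|^2\ge\|W_n\|^2-2\langle g_{n+1},\xi_{n+1}-\xi_n\rangle-\|u_n\|^2.$$
By (2.1),
$$-s\langle g_{n+1},\xi_n\rangle=\langle\xi_n,y_{n+1}-x_{n+1}\rangle\le\langle\xi_n,y_n-w_n-u_n\rangle\le(s-1)h_n+\|\xi_n\|\|u_n\|.$$
Consequently,
$$\|W_n\|^2+2h_{n+1}\le\|\Delta_n\|^2+2(1-1/s)h_n+C\alpha_nR_n\|\xi_n\|+C\chi_nR_n^2.\tag{2.14}$$

The nonexpansivity of $P_K$ gives
$$\|\Delta_{n+1}\|^2\le\|W_n\|^2+2\alpha_n\langle W_n,v_{n+1}-v_n\rangle+C\chi_nR_n^2.\tag{2.15}$$
Put $Q(z)=(2\bar\gamma-\ell)\|z\|^2+(s-1)\langle Az,z\rangle\ge0$. We have $y_{n+1}-y_n=W_n+(s-1)(W_n-\Delta_n)$. Since $A$ is positive and self-adjoint,
$$\begin{aligned}2\langle W_n,v_{n+1}-v_n\rangle&\le\ell(\|W_n\|^2+\|\Delta_n\|^2)-2\bar\gamma\|W_n\|^2\\&\quad-(s-1)\big(\langle AW_n,W_n\rangle-\langle A\Delta_n,\Delta_n\rangle\big)\\&=Q(\Delta_n)-Q(W_n)-2\mu\|\Delta_n\|^2.\end{aligned}\tag{2.16}$$
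Moreover, $\Delta_{n+1}-W_n=u_{n+1}-u_n$, so $\alpha_{n+1}Q(\Delta_{n+1})\le\alpha_nQ(W_n)+C\chi_nR_n^2$.

Set $X_n=\|\Delta_n\|^2+\alpha_nQ(\Delta_n)+2h_n$. For large $n$ we have $\mu\alpha_nX_n\le2\mu\alpha_n\|\Delta_n\|^2+2h_n/s$. Hence (2.14)–(2.16) give
$$X_{n+1}\le(1-\mu\alpha_n)X_n+C\alpha_nR_n\|\xi_n\|+C\chi_nR_n^2.\tag{2.17}$$

Now put $V_n=r_n^2+s(s-1)G(x_n,s)$, and choose $c\in(0,\mu/2]$ with $cV_n\le\mu r_n^2$. Fix $\varepsilon>0$. Add (2.4) and $s(s-1)$ times (2.5), with $t=1$ and $\sigma=s$. The terms in $h_n$ cancel, and Lemma 2.3 gives, for large $n$,
$$V_{n+1}\le(1-c\alpha_n)V_n-\|\xi_n\|^2+\varepsilon\alpha_n+C_\varepsilon\alpha_n\rho_n^2.\tag{2.18}$$
Since $g_n=u_n-\Delta_n$, we have $\rho_n^2\le2\|\xi_n\|^2+4X_n+C\alpha_n^2R_n^2$.

Let $M=8C_\varepsilon/\mu$ and $Z_n=V_n+MX_n$. In the sum of (2.18) and $M$ times (2.17), the terms containing $\xi_n$ are
$$-(1-2C_\varepsilon\alpha_n)\|\xi_n\|^2+MC\alpha_nR_n\|\xi_n\|.$$
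For large $n$ they are bounded above by a constant multiple of $\alpha_n^2R_n^2$. As $R_n^2\le2(1+Z_n)$, we obtain
$$Z_{n+1}\le(1-c\alpha_n)Z_n+\varepsilon\alpha_n+C'_\varepsilon\chi_n(1+Z_n).$$
Lemma 1.3 gives $\limsup r_n^2\le\limsup Z_n\le\varepsilon/c$. Letting $\varepsilon\to0$ finishes the proof. ∎

Finally, we show that the constants in (C2) and (C3) cannot be improved. Part (2) below adapts the known fact that (C1) alone does not suffice for Halpern's iteration (see Suzuki [14]).

**Theorem 2.4.** *Fix $N$, $k_i$ and $\eta_i$. In each of the following cases there are $K$, $k_i$-strict pseudo-contractions $T_i$ with $\Omega=\{0\}$, a constant mapping $f$ and a point $x_1\in K$ such that the sequence* (1.2), *with $A=I$ and $\gamma=1$, does not converge.*

(1) *$H=\mathbb R$, and the parameters are any sequences with $\alpha_n\to0$, $\limsup\beta_n<1$ and $\liminf\tau_n>1-k$.*

(2) *$H=\mathbb R$, $\beta_n$ and $\gamma_n$ are any constants with $\tau_n=1-k$, and $\alpha_n$ equals $(n+1)^{-1}$ for odd $n$ and $(n+1)^{-2}$ for even $n$.*

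(3) *$H=\mathbb R^2$, $\theta>1$ is arbitrary, and $\{\beta_n\}\subset(0,1)$ and $\{\gamma_n\}$ are suitable $2$-periodic sequences satisfying* (C2) *and*
$$|\gamma_{n+1}-\gamma_n|=\theta\tau_n,\qquad1-\gamma_n<2\theta(1-k).$$
*Here $\{\alpha_n\}$ is any sequence with $\sup_n\alpha_n$ sufficiently small.*

*Proof.* Every $B$ satisfying (1.4) arises from the $k_i$-strict pseudo-contractions $T_i=I-B/(1-k_i)$. It is therefore enough to specify $B$.

(1) Take $K=\mathbb R$, $f=0$, $x_1=1$ and $Bx=bx$ with $0<b\le2$. Then
$$x_{n+1}=\Big[1-\alpha_n-bt_n\Big(1-\frac{\alpha_n}{1-\beta_n}\Big)\Big]x_n.$$
Choose $b$ with $b\liminf t_n>2$, avoiding the countably many values at which one of the factors vanishes. Then $|x_n|\to\infty$.

(2) Take $K=\mathbb R$, $f=1$ and $Bx=2x$. With $a=2s_n-1\ge1$, the iteration is $x_{n+1}=-(1-a\alpha_n)x_n+\alpha_n$. Hence $z_n=(-1)^nx_n-1/a$ satisfies $z_{n+1}=(1-a\alpha_n)z_n+O(n^{-2})$. By Lemma 1.3, $z_n\to0$, so $\{x_n\}$ oscillates.

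(3) Identify $\mathbb R^2$ with $\mathbb C$ and take $f=0$. For small $\varepsilon>0$, put
$$z=z_1+iz_2=\frac{i-\varepsilon}{1+\varepsilon^2},\qquad t=\frac{|1-z|^2}{2(1-z_1)},\qquad Bx=\frac{1-z}t\,x.$$
Since $|z|<1$, we have $0<t<1$, and (1.4) holds with equality. Choose $t_n=t$ for all $n$, with $s_n=2\theta t$ for odd $n$ and $s_n=\theta t$ for even $n$. Then $\beta_n$ alternates between $1-1/(2\theta)$ and $1-1/\theta$, and the stated conditions on the parameters hold.

We first construct a cycle for $\alpha_n=0$. Put
$$\bar x_1=-z,\qquad\bar x_2=1,\qquad\bar y_1=-z+2\theta(1+z),\qquad\bar y_2=1+\theta(z-1),$$
$$\nu=-(1+z^2),\qquad u=\nu/|\nu|,\qquad K=\{x:|\langle u,x\rangle|\le\langle u,\bar y_1\rangle\}.$$
As $\varepsilon\to0$, we have $z\to i$ and $\nu=2i\varepsilon+O(\varepsilon^2)$, so $u\to i$. The inner products of $u$ with $\bar x_1,\bar x_2,\bar y_2,\bar y_1$ therefore tend to $-1,\ 0,\ \theta,\ 2\theta-1$, respectively. Since $\theta>1$, the points $\bar x_1,\bar x_2,\bar y_2$ are interior to the strip $K$ for small $\varepsilon$. Direct computation gives
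$$\bar x_1-s_1B\bar x_1=\bar y_1+2\theta\nu,\qquad\bar x_2-s_2B\bar x_2=\bar y_2.$$
The first of these points lies outside $K$ and projects to $\bar y_1$. Hence $U_1\bar x_1=\bar x_2$ and $U_2\bar x_2=-\bar x_1$. Both mappings are odd, so $-z,1,z,-1$ is a cycle.

Now let $\alpha^*=\sup_n\alpha_n$ be small, and put $e_j=(-1)^jx_{2j+1}-\bar x_1$ for $j\ge0$. Near the cycle, every projection in (1.2) is given by an affine formula. Thus, as long as $e_j$ is small,
$$e_{j+1}=\Lambda e_j+E_j(e_j),\tag{2.19}$$
where the $E_j$ are affine mappings whose coefficients are $O(\alpha^*)$, uniformly in $j$. In the orthonormal basis $(-iu,u)$,
$$\Lambda=-\begin{pmatrix}z_1&-z_2\\z_2&z_1\end{pmatrix}\begin{pmatrix}z_1&-z_2\\0&\beta_1\end{pmatrix}.$$
Its trace is $1+\beta_1\varepsilon+O(\varepsilon^2)$ and its determinant is $-\beta_1\varepsilon+O(\varepsilon^2)$. Its eigenvalues are therefore $1+2\beta_1\varepsilon+O(\varepsilon^2)$ and $-\beta_1\varepsilon+O(\varepsilon^2)$.

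Fix $\varepsilon$ so small that, in addition, one eigenvalue exceeds $1$ and the other has modulus less than $1$. The operator $(e_j)\mapsto(e_{j+1}-\Lambda e_j)$ on bounded sequences then has a bounded right inverse, obtained by solving forward in the stable direction and backward in the unstable direction. For small $\alpha^*$, the contraction principle gives a solution of (2.19) with $\sup_j|e_j|=O(\alpha^*)$. The orbit starting at $x_1=\bar x_1+e_0\in K$ stays close to the cycle, and so it does not converge. ∎

**Remark 2.2.** Let $\beta_n$ and $\gamma_n$ be constant, with $\tau_n=\tau$, and consider all data as in Theorem 2.3. Theorems 2.2–2.4 give two exact statements:

(a) For $\alpha_n=1/(n+1)$, the algorithm converges strongly for all such data if and only if $\tau\le1-k$.

(b) It converges strongly for all such data and all $\{\alpha_n\}$ satisfying (C1) if and only if $\tau<1-k$.

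**Remark 2.3.** In the cycle of Theorem 2.4(3) we have $|U_1\bar x_1|>|\bar x_1|$, so $U_1$ is not quasi-nonexpansive. Nevertheless, Theorem 2.2 applies to each of the two parameter pairs held constant. The divergence is caused only by alternating between them.

The same example shows that the best constant in (C3′) lies between $1+1/\sqrt2$ and $2$. We have not determined it. Our optimality statements concern the constants in (C2) and (C3), and do not characterize all admissible variable sequences.
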